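\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Minimax estimation of integrated fractional\\ Brownian motion with many drift parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized integrated fractional Brownian motion (nifBm) models data with memory that are recorded as time averages. Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu estimated the parameters of one or two nifBms in the presence of a drift with one unknown coefficient. We determine how many such coefficients can be allowed.

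We consider $N+1$ consecutive averages of a sum of $k$ independent fractional Brownian motions. The Hurst indices lie in known disjoint compact subintervals of $(0,1)$, and the variance coefficients lie in compact subintervals of $(0,\infty)$. The drift is an unknown constant plus an unknown linear combination of $p$ known functions. For the worst choice of these functions, the minimax risk for the noise parameters has the exact order
\[
\min\bigl\{1,\;N^{-1/2}(1-2p/N)_+^{-r-1/2}\bigr\},\qquad r=\max\{1,4k-4\}.
\]
Thus the rate $N^{-1/2}$ is available for all drifts exactly when $\limsup p/N<1/2$. Uniformly consistent estimation is possible for all drifts exactly when $N-2p\gg N^{2/3}$ for one nifBm, and exactly when $N-2p\gg N^{8/9}$ for two. We also find the smallest Fisher information that a drift can leave when $p/N$ tends to a limit in $(0,1/2)$.
\\[11pt]
\textbf{2020 Mathematics Subject Classification.}
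Primary 60G22; secondary 62C20, 62M09, 15B05.
\\[8pt]
\textbf{Key words and phrases.}
Fractional Brownian motion, time averages, Hurst index, nuisance parameters, minimax lower bound, Toeplitz matrices.
\end{abstract}

\section{Introduction}

Many time series with memory, such as daily electricity prices, are recorded as averages over consecutive periods. To describe them, the authors of \cite{MMORV} introduced the normalized integrated fractional Brownian motion (nifBm)
\[
X_t^{h,H}=\frac1h\int_t^{t+h}W_u^H\,du,
\]
where $W^H$ is a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. For one nifBm, and for a linear combination of two, they constructed strongly consistent estimators of the Hurst indices and variance coefficients. Without drift, these estimators converge at the rate $N^{-1/2}$ when the indices are below $3/4$. Consistency persists under a drift $\mu G(t)$ with one unknown coefficient, provided that $G$ grows fast enough and has increments bounded in mean square.

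A drift that accounts for trends, calendar effects and covariates has many coefficients, and its components need not be regular. Our aim is to find out how far the estimation results can be extended in this direction. We consider the observations
\begin{equation}\label{model}
Y_n=\mu_0+\sum_{l=1}^p\mu_lG_l(nh)+\sum_{i=1}^k a_iX_{nh}^{h,H_i},\qquad n=0,\dots,N,
\end{equation}
where the nifBms are independent and $\mu\in\bR^{p+1}$ is unknown. The functions $G=(G_1,\dots,G_p)$ are known but arbitrary, and may depend on $N$. The numbers $h$ and $k$ are fixed and known. The parameter $\theta=(H_1,\dots,H_k,a_1^2,\dots,a_k^2)$ ranges over a compact box $\Theta$ on which the indices are separated and the coefficients are positive. Put
\begin{equation}\label{rate}
r=\max\{1,4k-4\},\qquad \eps=(1-2p/N)_+,\qquad s=s_{N,p}=\sqrt N\,\eps^{r+1/2}.
\end{equation}
Our main result is that, uniformly in $N\ge2$ and $p\ge0$,
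\begin{equation}\label{main}
R_{N,p}:=\sup_G\,\inf_{\widehat\theta}\,\sup_{\theta\in\Theta,\,\mu}\bE\,|\widehat\theta-\theta|\asymp\min\{1,1/s_{N,p}\}.
\end{equation}
So the parametric rate needs no condition on the drift functions, and no bound $3/4$ on the indices, as long as $\limsup p/N<1/2$. Estimation breaks down slightly before $p=N/2$, in a window of width $N^{2r/(2r+1)}$. For the two models of \cite{MMORV} the widths are $N^{2/3}$ and $N^{8/9}$. The exponent for $k\ge2$ comes from pairs of spectral densities that cross once near the middle of the frequency band and touch to order $4k-4$ at the Nyquist frequency.

Let us review the related work. Parameters of a sum of two fBms were estimated in \cite{RY}, and mixed fBm with a linear trend was treated in \cite{KLMR}. The recent paper \cite{AM} obtains efficient estimators for a sum of several fBms with a common scale, indices above $1/2$ and a linear trend. Regression with long-memory errors and a fixed number of regressors is studied in \cite{Yajima,Dahlhaus}. For a growing number of regressors, the closest result we know is that of Jiang \cite{Jiang}. He proves consistency of restricted maximum likelihood for variance components under identifiability and informativeness conditions on the design. Here we ask instead what holds for every design. To our knowledge, the rate \eqref{main} is new even for a single fBm.

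The value $1/2$ itself comes from classical linear algebra. Durbin and Watson \cite{DW} bounded quadratic forms of residuals over all designs by eigenvalue interlacing, and Fan and Pall \cite{FP} showed that the interlacing bounds are attained. Designs that pair large and small eigenvalues appear in the work of Bloomfield and Watson \cite{BW} on the inefficiency of least squares. A restriction to fewer than $N/2$ regressors also occurs in inference under heteroscedasticity \cite{CJN}. The new part of our argument concerns the eigenvalues that remain after $p$ have been removed from each end. We control them through the zeros of differences of aliased spectral densities.

The text is arranged in the following way. Section~\ref{sec:spec} studies these zeros and the corresponding level sets. Section~\ref{sec:mat} turns them into bounds for covariance matrices restricted to a subspace. In Section~\ref{sec:low} we construct least favourable drifts, prove the lower bound in \eqref{main} and compute the smallest Fisher information. Section~\ref{sec:up} provides an estimator that attains the bound. Auxiliary lemmas are proved in Appendix~\ref{app:A}, and Appendix~\ref{app:B} recalls two facts about Gaussian vectors.

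\section{Spectral density of mixed nifBm and its main properties}\label{sec:spec}

In this section we describe how closely the spectral densities of two models can agree.

\subsection{Basic notation}

Let $\Theta=I_1\times\dots\times I_k\times J_1\times\dots\times J_k$, where $I_i\subset(0,1)$ and $J_i\subset(0,\infty)$ are compact intervals of positive length. The $I_i$ are disjoint and numbered so that $H_1>\dots>H_k$. Positive constants $c$, $C$, $N_0$ may change from line to line and depend only on $h$ and $\Theta$, unless stated otherwise. The symbol $\nabla$ denotes the gradient in $\theta$, and $|E|$ is the Lebesgue measure of a set $E$.

By the harmonizable representation of fBm \cite[Section 7.2]{ST}, the increments $X^{h,H}_{(n+1)h}-X^{h,H}_{nh}$ are stationary, with covariance at lag $n$ equal to
\[
\frac{h^{2H}\Gamma(2H+1)\sin\pi H}{2\pi}\int_\bR e^{\mathrm in\xi}\,\frac{|e^{\mathrm i\xi}-1|^4}{|\xi|^{2H+3}}\,d\xi=\int_0^1\cos(\pi nx)\,q_H(x)\,dx .
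\]
Here, with $\kappa(H)=16h^{2H}\pi^{-2H-3}\Gamma(2H+1)\sin\pi H$,
\begin{equation}\label{qH}
q_H(x)=\kappa(H)\sin^4\frac{\pi x}2\sum_{j\in\bZ}|x+2j|^{-2H-3}.
\end{equation}
This function is analytic on $(0,2)$ and symmetric about the Nyquist frequency $x=1$. The increments of the noise in \eqref{model} have spectral density $f_\theta=\sum_ia_i^2q_{H_i}$.

Put $\omega(x)=x^{-3}\sin^4(\pi x/2)$, so that $\omega(x)\asymp x$ on $(0,1]$. Separating the term $j=0$ gives
\begin{equation}\label{split}
q_H(x)=\kappa(H)\,\omega(x)\bigl(x^{-2H}+x^3\rho(H,x)\bigr),
\end{equation}
where $\rho$ is positive and smooth on $[0,1]^2$. Consequently, uniformly in $x\in(0,1]$, $\theta\in\Theta$ and $H\in\bigcup I_i$,
\begin{equation}\label{size}
\begin{gathered}
q_H\asymp x^{1-2H},\qquad \partial_H\log q_H=2\log(1/x)+O(1),\\
f_\theta\asymp x^{1-2H_1},\qquad |\nabla f_\theta|\le C\log(e/x)f_\theta .
\end{gathered}
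\end{equation}

\subsection{Zeros of linear combinations of spectral densities}

Consider a function
\[
\phi=\sum_j\sum_{m<m_j}c_{jm}\,\partial_H^mq_H\big|_{H=H^{(j)}},
\]
where the $H^{(j)}\in(0,1)$ are distinct, $m_j\in\{1,2\}$, and the coefficients are not all zero. We call it a \emph{combination of length} $\sum_jm_j$. By symmetry, its order of vanishing at $1$ is even. Let $Z(\phi)$ be half of this order plus the number of zeros in $(0,1)$, counted with multiplicity. The next lemma is a variation-diminishing property in the sense of \cite{Karlin}.

\begin{lemma}\label{zeros}
If $\phi$ is a combination of length $\ell$, then $Z(\phi)\le\ell-1$.
\end{lemma}

\begin{proof}
We use the following consequence of Rolle's theorem \cite[Part V, Problem 75]{PS}. A nonzero function $\sum_jP_j(z)e^{c_jz}$, with distinct real $c_j$ and real polynomials $P_j$, has fewer than $\sum_j(\deg P_j+1)$ real zeros, counted with multiplicity.

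Summing a geometric series, we get
\[
\sum_{j\in\bZ}|x+2j|^{-2H-3}=\frac1{\Gamma(2H+3)}\int_0^\infty t^{2H}\cosh\bigl((1-x)t\bigr)\frac{t^2\,dt}{\sinh t}.
\]
Hence $\phi(x)=\sin^4(\pi x/2)\,\Phi((1-x)^2)$, where
\[
\Phi(y)=\int_0^\infty P(t)\cosh(t\sqrt y)\frac{t^2\,dt}{\sinh t}
\]
and $P$ is a nontrivial combination of the functions $t^{2H^{(j)}}\log^mt$, $m<m_j$. The function $\Phi$ is analytic for $|y|<1$, and $Z(\phi)$ is the number of its zeros in $[0,1)$. The substitution $t=e^z$ shows that $P$ has $n\le\ell-1$ sign changes.

Suppose that $\Phi$ vanishes at distinct points $y_j\in[0,1)$ to orders at least $n_j$, with $\sum n_j=n+1$. Then $P$ is orthogonal, with weight $t^2/\sinh t$, to the $n+1$ functions $\partial_y^m\cosh(t\sqrt y)|_{y=y_j}$, $m<n_j$. For $y_j>0$ such a function equals $P_m(t)e^{t\sqrt{y_j}}+P_m(-t)e^{-t\sqrt{y_j}}$ with $\deg P_m=m$. For $y_j=0$ it is a nonzero multiple of $t^{2m}$. These functions are therefore linearly independent and even. Any nontrivial combination of them has at most $2n+1$ real zeros, and so at most $n$ positive ones.

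Choose such a combination $Q$ that vanishes at the $n$ sign changes of $P$. These zeros of $Q$ are simple, and it has no other positive zeros. Thus $PQ$ has constant sign, which contradicts orthogonality.
\end{proof}

\subsection{Level sets of differences of spectral densities}

Introduce the compact set
\[
\mathcal D=\{d=(\theta,\delta,u):\ \theta\in\Theta,\ \delta\ge0,\ |u|=1,\ \theta+\delta u\in\Theta\}
\]
and the functions $\phi_d=\int_0^1u\cdot\nabla f_{\theta+t\delta u}\,dt$. Thus $\phi_d=(f_{\theta+\delta u}-f_\theta)/\delta$ for $\delta>0$, and $\phi_d=u\cdot\nabla f_\theta$ for $\delta=0$. The map $d\mapsto\phi_d$ is continuous into $C^r[x_0,1]$ for every $x_0>0$.

Since the $I_i$ are disjoint, $\phi_d$ is a combination of length at most $2k$. Its length is at most $2k-1$ if the coordinate $u_1$, which corresponds to $H_1$, is zero. The next two lemmas treat frequencies away from zero and near zero. Their proofs are in Appendix~\ref{app:A}.

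\begin{lemma}\label{away}
For each $x_0\in(0,1/4]$ there are $\gamma,c,C>0$ with the following property. Let $d\in\mathcal D$, $\bar H\in I_1$, $\|\psi-\phi_d\|_{C^r[x_0,1]}\le\gamma$ and $g=\psi/q_{\bar H}$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $|g|\ge c$ on $[1/4,3/4]$;
\item[(b)] for each $t>0$, the set $\{x\in[x_0,1]:|g(x)|\le t\}$ is covered by at most $C$ intervals of total length at most $Ct^{1/r}$.
\end{itemize}
If $u_1=0$ and $k=1$, then (a) holds. If $u_1=0$ and $k\ge2$, the alternative holds with $1/(r-1)$ in place of $1/r$.
\end{lemma}

\begin{lemma}\label{near}
Let $k\ge2$. There is $x_0\in(0,1/4]$ such that for all $d\in\mathcal D$, $\bar H\in I_1$ and $t>0$,
\[
\bigl|\{x\in(0,x_0]:|\phi_d(x)|\le t\,q_{\bar H}(x)\}\bigr|\le Ct^{1/(2k-1)}.
\]
\end{lemma}

In the following definition $L$ is a large constant, depending only on $h$ and $\Theta$, which is fixed in the proof of Proposition~\ref{levels}.

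\begin{definition}
A function $g$ on $(0,1]$ is \emph{$(\eps,t)$-signed} if there is a union $E\subset(0,1]$ of at most $L$ intervals, with $|E|\ge1/2-\eps/4$, such that either $g\ge t$ throughout $E$ or $g\le-t$ throughout $E$.
\end{definition}

The next proposition is what allows us to avoid logarithmic losses in \eqref{main}. Either the differences between two small balls obey a better bound than we need, or the bound we need holds on their whole convex hull.

\begin{proposition}\label{levels}
There are $\eta\in(0,1/4)$ and $c\in(0,1)$ with the following property. Let $\theta,\theta'\in\Theta$ and $\delta=|\theta'-\theta|>0$. Let $B$, $B'$ be the closed balls in $\Theta$ of radius $\eta\delta$ about $\theta$, $\theta'$, and let $\bar H$ be the largest first coordinate on $B\cup B'$. Put
\[
\mathcal F=\{(f_{\vartheta'}-f_\vartheta)/\delta:\ \vartheta\in B,\ \vartheta'\in B'\}.
\]
Then at least one of the following holds for all $\eps\in(0,1]$:
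\begin{itemize}
\item[(i)] $\psi/q_{\bar H}$ is $(\eps,c\eps^{r-1})$-signed for every $\psi\in\mathcal F$;
\item[(ii)] $\psi/q_{\bar H}$ is $(\eps,c\eps^{r})$-signed for every $\psi$ in the convex hull of $\mathcal F$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\theta'=\theta+\delta u$ and $\vartheta'=\vartheta+\delta'u'$ with unit vectors $u$, $u'$. Then
\begin{equation}\label{close}
|\delta'/\delta-1|\le2\eta,\qquad |u'-u|\le4\eta,\qquad
(f_{\vartheta'}-f_\vartheta)/\delta=(\delta'/\delta)\,\phi_{(\vartheta,\delta',u')}.
\end{equation}

\emph{Step 1: Directions in which $H_1$ barely moves.}
Take $x_0$ from Lemma~\ref{near}, or $x_0=1/4$ if $k=1$, and take $\gamma$ from Lemma~\ref{away}. By compactness of $\mathcal D$, there is $b>0$ such that every $\phi_d$ with $|u_1|\le2b$ lies within $\gamma$, in $C^r[x_0,1]$, of a member of the family with $u_1=0$.

Let $g=\phi_d/q_{\bar H}$ for such a $d$. In case (a) of Lemma~\ref{away}, $g$ is $(\eps,c)$-signed. Otherwise $k\ge2$, so $2k-1\le r-1$, and the two lemmas give $|\{|g|\le t\}|\le Ct^{1/(r-1)}$ for $t\le1$. Take $t=c\eps^{r-1}$ with $c$ small. Then one of the sets $\{g>t\}$, $\{g<-t\}$ has measure at least $1/2-\eps/4$. Each of them consists of at most $2k+1$ intervals, because $\phi_d\mp tq_{\bar H}$ either vanishes identically or has at most $2k$ zeros. By \eqref{close}, this proves (i) when $|u_1|\le b$ and $\eta\le b/8$.

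\emph{Step 2: The remaining directions.}
Exchanging $\theta$ and $\theta'$ if necessary, assume that $u_1>b$. Then $u_1'\ge b/2$. By \eqref{size} and the separation of the $I_i$, at every point of $\Theta$ we have
\[
u'\cdot\nabla\log f(x)\ge cb\log(1/x)-C\ge1,\qquad 0<x\le x_1,
\]
where $x_1\le1/4$ does not depend on $\eta$. Integration along the segment from $\vartheta$ to $\vartheta'$ gives $f_\vartheta\le e^{-\delta'}f_{\vartheta'}$ on $(0,x_1]$. For small $\eta$, the first coordinate of $\vartheta'$ is at least $\bar H-2\eta\delta\ge\bar H-1/2$. Therefore
\begin{equation}\label{lowfreq}
\psi(x)\ge cx\,q_{\bar H}(x),\qquad 0<x\le x_1,
\end{equation}
for all $\psi\in\mathcal F$, and hence for all $\psi$ in the convex hull of $\mathcal F$.

Now use Lemma~\ref{away} with $x_1$ in place of $x_0$. By \eqref{close} and uniform continuity, we can fix $\eta$ so small that $\mathcal F$ lies in the $C^r[x_1,1]$-ball of radius $\gamma$ about $\phi_{(\theta,\delta,u)}$. Its convex hull lies in the same ball. Let $g=\psi/q_{\bar H}$ with $\psi$ in this hull. In case (a), $g$ is $(\eps,c)$-signed. In case (b), by \eqref{lowfreq}, the set $\{|g|\le c\eps^r\}\subset(0,1]$ is covered by boundedly many intervals of total length at most $\eps/2$, provided $c$ is small. On each complementary interval $g$ has constant sign, and (ii) follows.
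\end{proof}

\section{Incremental covariance matrices restricted to a subspace}\label{sec:mat}

Eliminating the drift restricts all covariance matrices to a subspace of codimension at most $p$. In this section we measure how small their differences can become.

\subsection{The least favourable subspace}

Let $A$ be a symmetric and $S$ a positive definite $N\times N$ matrix, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $S^{-1}A$. For a subspace $V\subset\bR^N$, put
\[
\|A\|_{V,S}=\|D^\top AD\|_F,
\]
where the columns of $D$ form an $S$-orthonormal basis of $V$ and $\|\cdot\|_F$ is the Frobenius norm. This quantity increases with $V$. The next lemma is a consequence of \cite{FP}, and we include its short proof. We write $\lambda^\pm=\max\{\pm\lambda,0\}$.

\begin{lemma}\label{compress}
If $p\le N/2$, then
\begin{equation}\label{trim}
\min_{\dim V=N-p}\|A\|_{V,S}^2=\sum_{i>p}(\lambda_i^+)^2+\sum_{i\le N-p}(\lambda_i^-)^2 .
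\end{equation}
\end{lemma}

\begin{proof}
By Cauchy interlacing, the ordered eigenvalues $\nu_i$ of $D^\top AD$ satisfy $\lambda_{i+p}\le\nu_i\le\lambda_i$. So $\nu_i^2\ge(\lambda_{i+p}^+)^2+(\lambda_i^-)^2$, which gives one inequality.

For the other, let $e_i$ be $S$-orthonormal eigenvectors. For each $i\le p$, choose an $S$-unit vector $v_i$ in the span of $e_i$ and $e_{N-p+i}$ such that $v_i^\top Av_i$ is the point of $[\lambda_{N-p+i},\lambda_i]$ nearest to zero. The vectors $v_1,\dots,v_p,e_{p+1},\dots,e_{N-p}$ are orthogonal for both forms, and their span attains \eqref{trim}.
\end{proof}

\subsection{Counting the eigenvalues}

For $\phi\in L^1(0,1)$, let $T(\phi)$ be the symmetric Toeplitz matrix defined by
\[
v^\top T(\phi)v=\int_0^1|\widehat v(x)|^2\phi(x)\,dx,\qquad \widehat v(x)=\sum_{n=0}^{N-1}v_ne^{\mathrm i\pi nx},\qquad v\in\bR^N.
\]
The vector of noise increments has covariance $T(f_\theta)$. We abbreviate $\|T(\phi)\|_{V,T(f)}$ to $\|\phi\|_{V,f}$. By \eqref{size}, all pairs $(\phi,f)$ used below satisfy
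\begin{equation}\label{standing}
cx\le f(x)\le Cx^{-\beta},\qquad |\phi(x)|\le Cx^{-\beta},\qquad\text{where }\beta=\max I_1<1 .
\end{equation}
We need a quantitative form of Szeg\H o's eigenvalue distribution theorem \cite{GS}, which is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{count}
Assume \eqref{standing}, and let $\lambda_i$ be the eigenvalues of $T(f)^{-1}T(\phi)$, $N\ge2$.
\begin{itemize}
\item[(i)] Let $t\in\bR$. If $\phi\ge tf$ on a union $E\subset(0,1]$ of $m$ intervals, then at least $N|E|-CmN^{3/5}$ eigenvalues are at least $t-(1+|t|)N^{-2}$.
\item[(ii)] If $|\phi|\le C\log(e/x)f$, then $\sum_i\lambda_i^2\le CN$.
\end{itemize}
\end{lemma}

From now on $\eps$ and $s$ are given by \eqref{rate}. Observe that
\begin{equation}\label{regime}
s\ge1\quad\text{implies}\quad \eps N\ge N^{2/3}\ \text{ and }\ \eps^r\ge N^{-1/2}.
\end{equation}

\begin{corollary}\label{separ}
Assume \eqref{standing}, $s\ge1$ and $N\ge N_0$. If $\phi/f$ is $(\eps,t)$-signed with $1/N\le t\le1$, then $\|\phi\|_{V,f}\ge t\sqrt{\eps N}/6$ for every $V$ of dimension at least $N-p$.
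\end{corollary}

\begin{proof}
Replacing $\phi$ by $-\phi$ if necessary, assume that $\phi\ge tf$ on $E$. By Lemma~\ref{count} and \eqref{regime}, the number of eigenvalues $\lambda_i\ge t/2$ is at least $N/2-\eps N/4-CN^{3/5}\ge p+\eps N/8$. It remains to apply \eqref{trim}.
\end{proof}

\section{Mixed nifBm with many drift parameters: lower bounds}\label{sec:low}

We now return to the model \eqref{model} and construct drifts that hide the noise parameters.

\subsection{Reduction to the residuals}

Let $\Delta Y=(Y_{n+1}-Y_n)_{n=0}^{N-1}$, and let $\mathcal G\subset\bR^N$ be the span of the increment vectors of $G_1,\dots,G_p$. Every subspace of dimension at most $p$ arises in this way. Put $V=\mathcal G^\perp$. The orthogonal projection $\Pi_V\Delta Y$, which we call the residual, does not depend on $\mu$.

\begin{lemma}\label{twopoint}
Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $\Delta Y$ in two models of the form \eqref{model} with the same $G$. For any test between them based on $Y_0,\dots,Y_N$, the two error probabilities, each maximized over $\mu$, add up to at least $1-\|\Sigma'-\Sigma\|_{V,\Sigma+\Sigma'}$.
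\end{lemma}

\begin{proof}
The data are equivalent to the residual together with $U=(Y_0,\Pi_{\mathcal G}\Delta Y)$. The mean of $U$ is unrestricted in $\bR\times\mathcal G$. Give this mean the prior $\mathcal N(0,\sigma^2I)$. As $\sigma\to\infty$, the covariance of the centered Gaussian vector $(U/\sigma,\Pi_V\Delta Y)$ tends to a nonsingular block diagonal matrix whose first block is $I$ in both models. Hence the total variation distance between the two mixtures tends to that between the laws of the residuals. The latter is bounded in \eqref{tv}.
\end{proof}

\begin{example}[Exact confounding]
Take any two noise models, for instance one nifBm with $H=0.1$ and a sum of two with indices $0.7$ and $0.9$. Let $\Sigma$, $\Sigma'$ be their incremental covariance matrices, let $p=\lfloor N/2\rfloor$, and let $\lambda>0$ be the $(p+1)$-th largest eigenvalue of $\Sigma^{-1}\Sigma'$. For $A=\Sigma'-\lambda\Sigma$ and $S=\Sigma$, the right-hand side of \eqref{trim} is zero. So there are $\lfloor N/2\rfloor$ drift functions for which the second noise and $\sqrt\lambda$ times the first give residuals with exactly the same law.
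\end{example}

\subsection{The least favourable drift below the threshold}

\begin{theorem}\label{lower}
For all $N\ge2$ and $p\ge0$ there are drift functions $G_1,\dots,G_p$ such that, for each $i\le k$ and each estimator $\widehat H_i$ in the model \eqref{model},
\[
\sup_{\theta\in\Theta,\,\mu}\bP\Bigl(|\widehat H_i-H_i|\ge c\min\{1,1/s_{N,p}\}\Bigr)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
We first construct two parameters and then choose the drift.

\emph{Step 1: Two spectral densities with maximal contact.}
Fix an interior point $\theta$ of $\Theta$. For $y\in[1/4,1/2]$, define
\[
F_y(\vartheta)=\bigl(f_\vartheta(y),\,f_\vartheta(1),\,f_\vartheta''(1),\dots,f_\vartheta^{(4k-4)}(1)\bigr)\in\bR^{2k},
\]
where the derivatives in $x$ are those of even order. The Jacobian $F_y'(\theta)$ is invertible. Indeed, a null vector $u\ne0$ would give $Z(u\cdot\nabla f_\theta)\ge2k$, contrary to Lemma~\ref{zeros}.

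Let $\mathbf e=(0,\dots,0,1)^\top$ and $u^y=F_y'(\theta)^{-1}\mathbf e$. We have $Z(u^y\cdot\nabla f_\theta)\ge2k-1$. If one of the first $k$ coordinates of $u^y$ were zero, this combination would have length at most $2k-1$, which is impossible. By continuity, these coordinates are bounded away from zero uniformly in $y$.

The inverse function theorem applies uniformly in $y$. For $0<\alpha\le c$, it gives $\theta'\in\Theta$ with
\[
F_y(\theta')=F_y(\theta)+\alpha\mathbf e,\qquad \theta'=\theta+\alpha u^y+O(\alpha^2).
\]
In particular, $|H_i'-H_i|\ge c\alpha$ for all $i$. Put $\phi=(f_{\theta'}-f_\theta)/\alpha$ and $f=f_\theta+f_{\theta'}$. The function $\phi$ vanishes at $y$, vanishes to order $4k-4$ at $1$, and has $\phi^{(4k-4)}(1)=1$. By Lemma~\ref{zeros}, the zero at $y$ is simple and is the only one in $(0,1)$. Thus
\begin{equation}\label{signs}
\phi\le0\ \text{ on }(0,y],\qquad \phi\ge0\ \text{ on }[y,1].
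\end{equation}

An estimator of $H_i$ defines a test between $\theta$ and $\theta'$ by choosing the nearer value. By Lemma~\ref{twopoint}, it therefore suffices to find $V$ of codimension at most $p$ with $\|\phi\|_{V,f}\le C\max\{1,s\}$, where $C$ does not depend on $\alpha$. We then take $\alpha=c/\max\{1,s\}$.

\emph{Step 2: The case $N\ge N_0$, $s\ge1$, $\eps\le1/4$.}
Choose $y=1/2-\eps$. Let $K=[1-2\eps,1]$ if $k\ge2$, and $K=[y,y+2\eps]$ if $k=1$. By Taylor's formula, $\phi\le C\eps^rf$ on $K$. We apply Lemma~\ref{count}(i) three times, to $\phi$ or to $-\phi$, using \eqref{regime}, \eqref{signs} and $p=N(1-\eps)/2$.
\begin{itemize}
\item On $(0,y]\cup K$, which has measure $1/2+\eps$, we have $\phi\le C\eps^rf$. So at least $N-p$ eigenvalues are at most $C\eps^r$, that is, $\lambda_{p+1}\le C\eps^r$.
\item On $[y,1]$, which has measure $1/2+\eps$, we have $\phi\ge0$. So $\lambda_{N-p}\ge-N^{-2}$.
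\item On $(0,y]$ we have $\phi\le0$. So at most $N(1/2+\eps)+CN^{3/5}\le p+2\eps N$ eigenvalues exceed $N^{-2}$.
\end{itemize}
Lemma~\ref{compress} now gives a subspace $V$ with
\[
\|\phi\|_{V,f}^2\le2\eps N\cdot C\eps^{2r}+2N^{-3}\le Cs^2 .
\]

\emph{Step 3: The other cases.}
If $\eps>1/4$ or $N<N_0$, take $y=1/2$ and $V=\bR^N$. By \eqref{size} and Lemma~\ref{count}(ii), $\|\phi\|_{V,f}\le C\sqrt N\le C\max\{1,s\}$.

If $N\ge N_0$ and $s<1$, let $p'<p$ be the largest integer with $s_{N,p'}\ge1$. Then $1-2p'/N\le N^{-1/(2r+1)}+2/N\le1/4$, and so $s_{N,p'}\le C$. Apply Step 2 with $p'$ drift functions and set the remaining ones to zero.
\end{proof}

\begin{remark}
For $k\ge2$, placing all $2k-1$ zeros near $x=1/2$ would give only the exponent $2k-1$ in place of $r$. Zeros at the Nyquist frequency have double order, but they produce no sign change. The least favourable pair uses one zero to split the band in half and puts all the others at $x=1$.
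\end{remark}

\subsection{Fisher information in the proportional regime}

When $p/N$ has a limit in $(0,1/2)$, the loss of information can be computed exactly. Let $\mathcal I_N(\theta,G)$ be the Fisher information matrix of the residual.

\begin{proposition}
Fix $\theta\in\Theta$ and $u\in\bR^{2k}$, and let $g_*$ be the nonincreasing rearrangement of $g=u\cdot\nabla\log f_\theta$ on $(0,1)$. If $p/N\to\tau\in(0,1/2)$, then
\[
\frac1N\min_G\,u^\top\mathcal I_N(\theta,G)\,u\to\frac12\int_\tau^1\bigl(g_*^+(x)\bigr)^2dx+\frac12\int_0^{1-\tau}\bigl(g_*^-(x)\bigr)^2dx .
\]
\end{proposition}

\begin{proof}
The residual is centered Gaussian, so $u^\top\mathcal I_Nu=\frac12\|u\cdot\nabla f_\theta\|_{V,f_\theta}^2$. The minimum is thus half of \eqref{trim}. By Lemma~\ref{zeros}, the sets $\{g\ge t\}$ and $\{g\le t\}$ are unions of boundedly many intervals. By Lemma~\ref{count}(i), the empirical distribution of the $\lambda_i$ converges to the distribution of $g$. Hence $\lambda_{\lceil xN\rceil}\to g_*(x)$ for almost all $x$. All terms in \eqref{trim} are at most $\max\{\lambda_{p+1}^2,\lambda_{N-p}^2\}$, which stays bounded. Dominated convergence completes the proof.
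\end{proof}

\section{Construction of a rate-optimal estimator}\label{sec:up}

We follow the approach of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}, in which an estimator is assembled from tests between small balls. The estimator serves to show that Theorem~\ref{lower} is sharp, and we make no claim about its computational cost. Throughout this section $G$ is arbitrary.

\subsection{Tests between two balls}

\begin{lemma}\label{tests}
Let $B$, $B'$ and $\delta$ be as in Proposition~\ref{levels}. There is a test between $B$ and $B'$, based on the residual, whose error probability is at most $Ce^{-cs\delta}$ at every point of $B\cup B'$.
\end{lemma}

\begin{proof}
The assertion is trivial when $s\delta$ is bounded. So we may assume that $s\delta\ge1$, $s\ge1$ and $N\ge N_0$.

Let the columns of $D$ form a $T(q_{\bar H})$-orthonormal basis of $V$, and put $\zeta=D^\top\Delta Y$. Under $\vartheta\in B\cup B'$, this vector is centered Gaussian with covariance $M_\vartheta=D^\top T(f_\vartheta)D$. Since $f_\vartheta\le Cq_{\bar H}$, the operator norm of $M_\vartheta$ is at most $C$.

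Suppose that two compact sets of such matrices have convex hulls at Frobenius distance at least $\Delta$. Then there is a symmetric $Q$ with $\|Q\|_F=1$ such that the values of $\tr(QM)$ on the two sets are separated by a gap of length $\Delta$. Compare $\zeta^\top Q\zeta$ with the midpoint of this gap. By \eqref{tail}, the resulting test has errors at most $Ce^{-c\Delta}$.

In case (ii) of Proposition~\ref{levels}, we use that the difference of two convex hulls is the convex hull of the differences. By Corollary~\ref{separ}, the hulls of $\{M_\vartheta:\vartheta\in B\}$ and $\{M_\vartheta:\vartheta\in B'\}$ are at distance at least $c\delta\eps^r\sqrt{\eps N}=cs\delta$. This gives the required test.

In case (i), the same corollary gives
\[
\|M_{\vartheta'}-M_\vartheta\|_F\ge\Delta:=cs\delta/\eps,\qquad \vartheta\in B,\ \vartheta'\in B'.
\]
By \eqref{size} and Lemma~\ref{count}(ii), the map $\vartheta\mapsto M_\vartheta$ is $C\sqrt N$-Lipschitz on each ball. So each ball is covered by at most $C\eps^{-2kr}$ compact pieces whose images have diameter at most $\Delta/4$. For pieces from different balls, the convex hulls of the images are at distance at least $\Delta/2$.

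Test each such pair of pieces, and decide for $B$ if some piece of $B$ wins against all pieces of $B'$. An error can occur only if the piece containing the true parameter loses a test. The error probability is therefore at most
\[
C\eps^{-2kr}e^{-cs\delta/\eps}\le Ce^{-cs\delta/2},
\]
where we used $s\delta/\eps\ge(s\delta+1/\eps)/2$.
\end{proof}

\subsection{The estimator and the minimax rate}

\begin{theorem}\label{upper}
For all $N\ge2$, $p\ge0$ and $G_1,\dots,G_p$, there is an estimator $\widehat\theta\in\Theta$ in the model \eqref{model} such that
\[
\sup_{\theta\in\Theta,\,\mu}\bP\bigl(|\widehat\theta-\theta|>y\bigr)\le C\exp(-c\,s_{N,p}\,y),\qquad y>0 .
\]
The constants do not depend on $N$, $p$ or $G$.
\end{theorem}

\begin{proof}
Put $\delta_j=2^{-j}\diam\Theta$, and let $\Theta_j$ be a maximal $\eta\delta_j$-separated subset of $\Theta$. For each unordered pair of points of $\Theta_j$, fix a test from Lemma~\ref{tests}.

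Start from any $\widehat\theta_0\in\Theta$. At stage $j\ge1$, the candidates are the points of $\Theta_j$ within $5\delta_j$ of $\widehat\theta_{j-1}$. Let $\widehat\theta_j$ be the first candidate, in a fixed order, that wins against every candidate at distance at least $\delta_j$ from it. If there is none, take the first candidate. The sequence converges, and its limit $\widehat\theta$ satisfies $|\widehat\theta-\widehat\theta_j|\le5\delta_j$.

Let $\theta$ be the true parameter, and choose $\theta_j^*\in\Theta_j$ within $\eta\delta_j$ of it. Let $A_j$ be the event that $\theta_j^*$ wins against all points of $\Theta_j$ whose distance from it lies in $[\delta_j,10\delta_j]$. There are at most $C$ such points, so $\bP(A_j^c)\le Ce^{-cs\delta_j}$.

We claim that $|\widehat\theta_j-\theta|\le2\delta_j$ on $A_1\cap\dots\cap A_j$. This holds for $j=0$. If it holds for $j-1$, then $\theta_j^*$ is a candidate, and all candidates lie within $10\delta_j$ of it. On $A_j$, the point $\theta_j^*$ meets the selection rule, and no candidate at distance at least $\delta_j$ from it does. This proves the claim.

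Consequently, whenever $s\delta_j\ge1$,
\[
\bP\bigl(|\widehat\theta-\theta|>7\delta_j\bigr)\le C\sum_{i\le j}e^{-cs\delta_i}\le Ce^{-cs\delta_j}.
\]
For $s\delta_j<1$ the last bound is trivial. Given $y<\diam\Theta$, it remains to choose $j$ with $7\delta_j\le y<14\delta_j$.
\end{proof}

Integrating this tail bound and using Theorem~\ref{lower}, we obtain the main result.

\begin{theorem}
Let $h>0$, $k\ge1$, and let $\Theta$ be as in Section~\ref{sec:spec}. Then $R_{N,p}\asymp\min\{1,1/s_{N,p}\}$, uniformly in $N\ge2$ and $p\ge0$. In particular, for any sequence $p=p_N$:
\begin{enumerate}
\item $R_{N,p}=O(N^{-1/2})$ if and only if $\limsup p/N<1/2$;
\item $R_{N,p}\to0$ if and only if $(N-2p)/N^{2r/(2r+1)}\to+\infty$.
\end{enumerate}
The exponent $2r/(2r+1)$ equals $2/3$ for $k=1$ and $(8k-8)/(8k-7)$ for $k\ge2$.
\end{theorem}

\begin{remark}
By the Borel--Cantelli lemma, the estimator is strongly consistent whenever $s_{N,p}/\log N\to\infty$. For $\theta\in\Theta$, this covers the models of \cite{MMORV}, where $p=1$ and $k\le2$, with no assumption on $G$. The lower bound concerns the worst drift, which depends on $N$. A particular drift may allow a larger $p$.
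\end{remark}

\begin{remark}
The same rate holds for a sum of fBms sampled without averaging. In that case $\sin^4$ and $2H+3$ in \eqref{qH} become $\sin^2$ and $2H+1$, with another smooth positive $\kappa$. The weight in Lemma~\ref{zeros} becomes $1/\sinh t$. In \eqref{split} we get $\omega=x^{-1}\sin^2(\pi x/2)$ and the remainder $x\rho$, with $\rho$ smooth for $H>0$. None of these changes affects the proofs.
\end{remark}

\appendix
\section{Proofs of auxiliary results}\label{app:A}

We begin with a standard sublevel estimate of van der Corput type; compare \cite{CCW}.

\begin{lemma}\label{sublevel}
Let $m\ge1$, and let $\mathcal K\subset C^m[x_0,x_1]$ be compact. Suppose that $\max_{0\le j\le m}|g^{(j)}(x)|>0$ for all $g\in\mathcal K$ and all $x$. Then there are $\gamma,C>0$, depending on $\mathcal K$, with the following property. For every $g$ within distance $\gamma$ of $\mathcal K$ and every $t>0$, the set $\{|g|\le t\}$ is covered by at most $C$ intervals of total length at most $Ct^{1/m}$.
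\end{lemma}

\begin{proof}
By compactness and equicontinuity, there are $\gamma>0$, $c\in(0,1)$ and a fixed finite partition into intervals such that, for each $g$ as above and each cell, some derivative of order $j\le m$ satisfies $|g^{(j)}|\ge c$ on the whole cell. For $t\ge c$ there is nothing to prove, so let $t<c$.

Cells with $j=0$ do not meet $\{|g|\le t\}$. On a cell with $j\ge1$, each of the equations $g=\pm t$ has at most $j$ solutions, by Rolle's theorem. So $\{|g|\le t\}$ has at most $2j+1$ components there. On a component of length $\ell$, the $j$-th finite difference with step $\ell/j$ gives $c(\ell/j)^j\le2^jt$. Hence $\ell\le Ct^{1/m}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{away}]
We have $Z(\phi_d)\le2k-1$. So zeros in $(0,1)$ have order at most $2k-1\le r$, and the order at $1$ exceeds $r$ only if it equals $4k-2$. The points $d$ with this order at $1$ form a compact set, and for them $\phi_d$ has no zero in $(0,1)$. On an open neighbourhood of that set, (a) holds for small $\gamma$. On the compact complement of this neighbourhood, Lemma~\ref{sublevel} with $m=r$ applies to the family $\phi_d/q_{\bar H}$ and gives (b).

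Now let $u_1=0$, so that $Z(\phi_d)\le2k-2$. For $k=1$ there are no zeros, and (a) holds. For $k\ge2$, zeros in $(0,1)$ have order at most $2k-2\le r-1$. The order at $1$ exceeds $r-1$ only if it equals $4k-4$, and then there is no zero in $(0,1)$. The previous argument, on the compact set $\{d\in\mathcal D:u_1=0\}$, applies with $m=r-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{near}]
Put $x=e^{-z}$. By \eqref{split},
\[
(\phi_d/\omega)(e^{-z})=\Psi(z)+e^{-3z}R(e^{-z}),
\]
where $R$ is bounded in $C^{2k-1}[0,1]$ uniformly in $d$. The function $\Psi$ is a nonzero solution of
\[
\prod_{i=1}^k(\partial_z-2H_i)(\partial_z-2H_i')\,\Psi=0,\qquad H_i'=H_i+\delta u_i .
\]
The vector $J=(\Psi,\Psi',\dots,\Psi^{(2k-1)})^\top$ solves $J'=AJ$, where the companion matrix $A$ ranges over a compact set of matrices with positive eigenvalues. Cauchy's formula on a fixed contour in the right half-plane gives $\|e^{-zA}\|\le C$ for $z\ge0$. Also $|J(0)|\ge c$, by compactness of $\mathcal D$. Hence $|J(z)|\ge c$ for all $z\ge0$.

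For integers $n\ge0$, the functions $w\mapsto\Psi(n+w)/|J(n)|$ on $[0,1]$ solve equations of the above form with unit initial data. All such solutions form a compact set that satisfies the assumption of Lemma~\ref{sublevel} with $m=2k-1$. After the same normalization, the remainder has $C^{2k-1}$-norm at most $Ce^{-3n}$. So that lemma applies to the sum for all $n\ge n_0$.

On $[e^{-n-1},e^{-n}]$, the inequality $|\phi_d|\le tq_{\bar H}$ implies $|\phi_d/\omega|\le Ce^{2n}t$. With $x_0=e^{-n_0}$ and $n_0\ge2$, the measure in question is therefore at most
\[
C\sum_{n\ge n_0}e^{-n}(e^{2n}t)^{1/(2k-1)}.
\]
This series converges because $2k-1\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
We have $\int_0^1|\widehat v|^2dx=|v|^2$ and $|\widehat v|^2\le N|v|^2$. So at least half of this integral comes from $x\ge1/(2N)$, and
\begin{equation}\label{mineig}
v^\top T(f)v\ge c|v|^2/N .
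\end{equation}

$(i)$ We may assume that $N$ is large, since otherwise the assertion is empty for large $C$. Put $\ell=\lceil N^{3/5}\rceil$ and $M=N-15\ell\ge N/2$. Let $w$ be the convolution of the indicator of $\{0,\dots,M-1\}$ with fifteen copies of the uniform distribution on $\{0,\dots,\ell-1\}$. It is supported in $\{0,\dots,N-1\}$, and $\sum_jw_{n+jM}=1$ for all $n$. This sum has at most two nonzero terms, so $\sum_jw_{n+jM}^2\ge1/2$. Moreover,
\[
|\widehat w(x)|\le N\bigl(\ell\dist(x,2\bZ)\bigr)^{-15}\le N^{-2}\qquad\text{if }\dist(x,2\bZ)\ge N^{-2/5}.
\]

Let $\Lambda$ be the set of points $2j/M$, $j\in\bZ$, at distance at least $N^{-2/5}$ from $\bR\setminus E$. Consider the vectors
\[
v_n=w_n\operatorname{Re}\sum_{y\in\Lambda}b_ye^{\mathrm i\pi ny},\qquad b_y\in\mathbb C.
\]
Since $\Lambda\subset(0,1)$, orthogonality over one period gives $|v|^2\ge\frac M4\sum|b_y|^2$. These vectors therefore form a real space of dimension $2\,\#\Lambda\ge N|E|-CmN^{3/5}$.

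For $x\in[0,1]\setminus E$ and $y\in\Lambda$, we have $\dist(x\pm y,2\bZ)\ge|x-y|\ge N^{-2/5}$. Hence $|\widehat v(x)|\le N^{-2}\sum|b_y|\le\sqrt2\,N^{-2}|v|$. By \eqref{standing} and \eqref{mineig},
\[
v^\top T(\phi-tf)v\ge-2N^{-4}|v|^2\,\|\phi-tf\|_{L^1}\ge-(1+|t|)N^{-2}\,v^\top T(f)v .
\]
The Courant--Fischer theorem gives $(i)$.

$(ii)$ Split $\int_0^1|\widehat v|^2|\phi|\,dx$ at $x=N^{-2/(1-\beta)}$. The lower part is at most $C|v|^2/N$, and the upper part is at most $C\log N\cdot v^\top T(f)v$. By \eqref{mineig}, $|\lambda_i|\le C\log N$ for all $i$.

Next apply $(i)$ to $\pm\phi$ on $[y,1]$, with $t=-C\log(e/y)$. All but $2Ny+CN^{3/5}$ eigenvalues have modulus at most $C\log(e/y)$. Taking $y=j/(4N)$, we see that the $j$-th largest modulus is at most $C\log(eN/j)$ when $j\ge CN^{3/5}$. Therefore
\[
\sum_i\lambda_i^2\le CN^{3/5}\log^2N+C\sum_{j\le N}\log^2(eN/j)\le CN.\qedhere
\]
\end{proof}

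\section{Two facts about Gaussian vectors}\label{app:B}

\subsubsection*{Total variation}
Let $A$, $A'$ be positive definite, and let $\nu_i$ be the eigenvalues of $(A+A')^{-1}(A'-A)$. Simultaneous diagonalization shows that the Hellinger affinity of $\mathcal N(0,A)$ and $\mathcal N(0,A')$ equals $\varrho=\prod_i(1-\nu_i^2)^{1/4}$. Since $\varrho^2\ge\varrho^4\ge1-\sum_i\nu_i^2$, we get
\begin{equation}\label{tv}
d_{\mathrm{TV}}\bigl(\mathcal N(0,A),\mathcal N(0,A')\bigr)\le\sqrt{1-\varrho^2}\le\Bigl(\sum_i\nu_i^2\Bigr)^{1/2}.
\end{equation}

\subsubsection*{Quadratic forms}
Let $\zeta\sim\mathcal N(0,M)$, where $M$ has operator norm at most $C$, and let $Q$ be symmetric with $\|Q\|_F=1$. Then $\zeta^\top Q\zeta-\tr(QM)$ has the law of $\sum_jd_j(\xi_j^2-1)$, with independent standard normal $\xi_j$ and $\sum_jd_j^2\le C^2$. Since $\bE e^{t(\xi_j^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, Markov's inequality gives
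\begin{equation}\label{tail}
\bP\bigl(|\zeta^\top Q\zeta-\tr(QM)|\ge y\bigr)\le3e^{-y/(4C)},\qquad y>0 .
\end{equation}

\end{document}
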